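# Mortality and the Nash Bargaining Solution

Claude

*Autonomous unpublished manuscript*

We study finite pools of Bayesian learners who must agree unanimously on a contract, never make mistakes, and are occasionally replaced by newcomers with fresh priors. Payoffs are generic, and every contract is favored by some prior. As the death rate vanishes, average behavior is governed by the smallest cohorts of newcomers that can sustain a new contract. With large pools, and a fine menu drawn from a convex bargaining set, this approximately selects a weighted Nash bargaining solution in three cases: two pools, three pools each holding less than half the population, and four equal pools. If some two pools together hold less than half the population, as must happen with five or more, Pareto dominated contracts can survive. *Journal of Economic Literature* Classification Numbers: C73, C78, D83.

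## 1. INTRODUCTION

Theories of long run equilibrium selection need a source of noise, and the usual source is that agents make mistakes. A common defense of this assumption is demographic: people die, and their successors do not know the prevailing convention. Canning [3] makes this precise. He describes an overlapping generations model of Bayesian learners with Dirichlet priors, and shows that death can replace both mistakes and bounded memory in producing a unique long run average behavior. Kandori, Mailath, and Rob [10] offer a similar interpretation of their mutations.

This leaves open whether deaths select the same equilibrium as mistakes. Canning's small noise theorem requires a compact outcome space, which the space of Dirichlet beliefs is not. There is also a substantive difference. A mistake has an immediate effect on an agent with a short memory, but a newcomer has little effect on someone with a lifetime of experience. It is the newcomer who changes her mind. She will keep to an unconventional action only if she meets enough other newcomers who make it worthwhile.

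We answer the question for contract games, the pure coordination games in which $n$ parties receive nothing unless they all name the same contract. Each party is drawn from its own pool. With two pools and uniform mistakes, Young [18] shows that adaptive play leads approximately to the Kalai–Smorodinsky solution. We find that, for generic payoffs and large pools, mortality leads to the Nash solution. If pool $i$ holds a share $\nu_i$ of the population, its bargaining weight is

$$\theta_i=1-(n-1)\nu_i .$$

This holds for two pools, for three pools each holding less than half the population, and for four equal pools. It fails whenever some two pools together hold less than half. With five equal pools, every contract which gives each party at least $16/81$ of its Nash payoff is played a positive fraction of the time, and this constant is sharp. In all these results the death rate goes to zero with the population held fixed. The priors do not matter, provided each contract is favored by some newcomers in each pool.

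The Nash solution has other evolutionary foundations. Young [17] and Agastya [1] obtain it in demand games with mistakes. The closest results are for two-party contract games. Naidu, Hwang, and Bowles [13] obtain it by allowing only deviations aimed at contracts the deviator prefers, and Newton [14] obtains it by allowing coalitional moves. Hwang, Lim, Neary, and Newton [9] show that other error structures give other solutions. Since Bergin and Lipman [2] show that suitable state dependent errors can select any equilibrium, it matters where the errors come from. In our model there are no errors to specify and no communication. Every action is a best reply to the agent's own posterior.

Maruta and Okada [11] show that with mistakes, binary unanimity games with four or more players can have several stochastically stable equilibria. Our negative results have a related cause, namely that disagreement can make every action worthless. The steady state models of Fudenberg and Levine [6] and Fudenberg and He [5] also have long-lived Bayesians, but with a continuum of agents, so the aggregate fluctuations that drive our results are absent.

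Two borrowed ideas organize the argument. The cohorts which overturn a convention are a finite population version of Swinkels' [15] equilibrium entrants. Our comparison of the costs of entering and leaving a convention follows Young [16] and Ellison [4]. Their theorems do not apply directly, because our state space is infinite and a single death can have effects that last for a time of order one over the death rate. Most of the work lies in proving the corresponding estimates.

## 2. OVERLAPPING GENERATIONS IN A CONTRACT GAME

There are $n\ge2$ pools. Pool $i$ has $N_i\ge1$ positions, each occupied by one agent. Let $N=\sum_iN_i$ and $\nu_i=N_i/N$. There is a finite menu $K$ of at least two contracts, and contract $k$ is worth $a_i(k)>0$ to a member of pool $i$.

At each date every agent proposes a contract. She then draws one position from each of the other pools, uniformly and independently of everything else. She observes the event $k$ if all the agents she draws propose $k$, and otherwise observes disagreement. She is paid $a_i(k)$ if she proposes $k$ and observes $k$, and is otherwise paid nothing.

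Each agent believes that her observations are independent and identically distributed, and has a Dirichlet belief about their distribution. The belief is described by a positive vector $z$, and observing an event adds one to the corresponding coordinate. We call $a_i(k)z(k)$ her *score* for $k$. It is proportional to the expected payoff from proposing $k$. She proposes the contract with the highest score, with ties broken by a fixed ordering of $K$.

Between dates each agent dies with probability $p$, independently. Her position passes to a newborn of age zero, whose prior is drawn independently from a fixed distribution with finite support. This distribution may depend on the pool. The following assumptions are maintained throughout.

*Assumption 1.* For each pool and each contract $k$, some prior in the support gives $k$ a strictly higher score than every other contract.

We call a newborn with such a prior a *$k$-newborn*. Her preference for $k$ may be very slight.

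*Assumption 2.* For every $i$ and all $j\ne k$, the ratio $a_i(j)/a_i(k)$ is irrational.

This holds for almost all payoffs. It rules out exact indifference between two contracts that both have a chance of being accepted.

The state is the list of the agents' beliefs and ages. It follows a Markov chain on a countable set, and the chain starts afresh whenever everyone dies at once. There is therefore a unique invariant distribution. Let $\pi_p(k)$ be the probability under it that everyone proposes $k$. With probability one, from any initial condition, this is the limiting fraction of dates at which everyone proposes $k$.

We say that $k$ *survives* if $\liminf_{p\to0}\pi_p(k)>0$, and that it *vanishes* if $\pi_p(k)\to0$.

## 3. THE EQUILIBRIUM DISTRIBUTION

Suppose a group with $m_h$ members in pool $h$ proposes $k$, while everyone else proposes $j\neq k$. We say that the group *sustains $k$ against $j$* if

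$$a_i(k)\prod_{h\ne i}m_h\ \ge\ a_i(j)\prod_{h\ne i}(N_h-m_h)\qquad\text{for every } i. \tag{1}$$

Let $r(j,k)$ be the smallest size $\sum_hm_h$ of such a group, and let

$$R(j)=\min_{k\ne j}r(j,k).$$

A group containing two whole pools always satisfies (1), since every right hand side is zero. Any other group satisfying (1) has a member in every pool. To see this, suppose $m_h=0$. Then for each $i\ne h$ some pool other than $i$ must be whole, and applying this twice gives two whole pools. It follows from Assumption 2 that, for a group without two whole pools, the inequalities in (1) must be strict. Note also that $2\le R(j)\le N$.

Rescaling a pool's payoffs changes neither behavior nor $r$. In this section and its proofs we take all payoffs to be at most one, and let $2\gamma$ be the smallest payoff. We take $p$ to be small and put $\tau=\lceil1/p\rceil$. The positive constants $c$ and $C$ may change from line to line, and do not depend on $p$ or on the state.

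An agent's *lead* for $k$ is her score for $k$ minus her highest other score. The state is *$k$-settled* if every agent's lead for $k$ exceeds $\gamma$ times her age. We say $k$ is *established* if, in addition, every age is at least $\tau$.

There is a *$k$-seed* at date $t$ if some set $G$ of positions is occupied by $k$-newborns and one of the following holds.

(a) Everyone outside $G$ proposes some $j\ne k$, and $G$ sustains $k$ against $j$.

(b) $G$ is a whole pool, and $k$ is a best reply for that pool to the current proposals of the other pools.

**LEMMA 1.** *Given a $k$-seed at date $t$, there is probability at least $c$ that somebody proposes $k$ at every date in $[t,t+2\tau]$ and that $k$ is established at $t+2\tau$.*

*Proof.* See Appendix.

The next lemma says that a convention lasts about as long as it takes for $R(j)$ deaths to fall close together. Many generations pass in that time, so it is the timing of the deaths that matters.

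**LEMMA 2.** *Suppose $j$ is established at date $0$, and let $T\ge1$ be an integer. There is an event $A$, of probability at least $1-CTp^{R(j)}$, on which somebody proposes $j$ at every date in $[0,T]$. The number $U$ of these dates at which somebody proposes another contract satisfies $E(U1_A)\le CTp$.*

*Proof.* See Appendix.

**THEOREM 3.** *For all small $p$,*

$$\sum_{k\in K}\pi_p(k)\ge1-C\sqrt p ,$$

*and for all $j\ne k$,*

$$\pi_p(j)\le C\,p^{\,R(k)-r(j,k)}\,\pi_p(k).$$

*In particular, $j$ vanishes if $r(j,k)<R(k)$ for some $k\neq j$, and $k$ survives if $r(j,k)\le R(k)$ for every $j\ne k$.*

*Proof.* See Appendix.

The first statement is needed because learners can miscoordinate for a long time. We do not need to describe such episodes. A seed of type (b) can end them, and it costs less than leaving the most durable conventions.

## 4. TWO EQUAL POOLS

Suppose there are two pools of $M$ agents each. Condition (1) gives

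$$r(j,k)=\left\lceil\frac{M a_1(j)}{a_1(j)+a_1(k)}\right\rceil+\left\lceil\frac{M a_2(j)}{a_2(j)+a_2(k)}\right\rceil. \tag{2}$$

In Young's model [18] the cost of a transition is determined by the smaller of the two fractions in (2), because mistakes by one side are enough to convert the other. Here it is determined by their sum, because the newcomers on each side need those on the other.

**THEOREM 4.** *With two pools of $M$ agents each, every contract maximizing $a_1(k)a_2(k)$ survives, for every $M$. For all sufficiently large $M$, every other contract vanishes.*

*Proof.* Let

$$\rho(j,k)=\sum_{i=1}^2\frac{a_i(j)}{a_i(j)+a_i(k)}=1+\frac{a_1(j)a_2(j)-a_1(k)a_2(k)}{(a_1(j)+a_1(k))(a_2(j)+a_2(k))}.$$

By (2) and Assumption 2, $M\rho<r<M\rho+2$. If $k$ maximizes the product, then $R(k)\ge M+1$ and $r(j,k)\le M+1$ for every $j\neq k$. If $j$ has a smaller product, then $r(j,k)\le M$ as soon as $M(1-\rho(j,k))\ge1$. Now apply Theorem 3. ∎

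No convexity is required here.

## 5. BARGAINING POWER

We now allow more pools, and pools of different sizes. The shares $\nu_i$ are held fixed as $N$ grows. Let $\beta$ be the sum of the two smallest shares.

Call the shares *balanced* if $n=2$, or if $n=3$ and every share is below $1/2$, or if $n=4$ and the shares are equal. In these cases $\beta\ge1/2$, and the weights $\theta_i=1-(n-1)\nu_i$ are positive and sum to one. The only other case with $\beta\ge1/2$ is that of three pools of which one holds exactly half the population. We do not treat that boundary case.

For a group with a member in every pool, put

$$y_h=\frac{N_h-m_h}{m_h},\qquad Y_i=\prod_{h\ne i}y_h .$$

Condition (1) and the size of the group then take the form

$$Y_i\le\frac{a_i(k)}{a_i(j)}\quad\text{for every }i,\qquad\qquad \sum_hm_h=N\sum_h\frac{\nu_h}{1+y_h}. \tag{3}$$

We need three inequalities. The last two are used in Section 6.

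**LEMMA 5.** *Let $y\in[0,\infty)^n$ and $Y_i=\prod_{h\ne i}y_h$.*

*(a) If the shares are balanced and $\sum_i\theta_iY_i\le1$, then $\sum_h\nu_h/(1+y_h)\ge1/2$, with equality only at $y=(1,\dots,1)$.*

*(b) If $n\ge4$ and $\frac1n\sum_iY_i\le(n/2-1)^{n-1}$, then $\sum_h1/(1+y_h)\ge2$.*

*(c) If $\beta<1/2$, at most one $y_h$ is zero, and every $Y_i\le1/(2\beta)$, then $\sum_h\nu_h/(1+y_h)\ge\beta$.*

*Proof.* See Appendix.

Let $X\subset[0,\infty)^n$ be a compact convex set containing a strictly positive vector. Its *weighted Nash solution* $a^*$ is the unique maximizer of $\prod_ix_i^{\theta_i}$ on $X$. Write $a(k)=(a_1(k),\dots,a_n(k))$.

**THEOREM 6.** *Fix balanced shares and a set $X$ as above. For every $\eta>0$ there are $\delta>0$ and $\bar N$ with the following property. If $N\ge\bar N$, every $a(k)$ lies in $X$, and some $a(k)$ is within $\delta$ of $a^*$, then*

$$\lim_{p\to0}\ \sum_{k:\,|a(k)-a^*|<\eta}\pi_p(k)=1 .$$

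*The numbers $\delta$ and $\bar N$ do not depend on the menu or on the priors.*

*Proof.* See Appendix.

In particular, if $a^*$ is itself on the menu and the population is large, it is played almost all the time. The reason is that overturning the Nash contract takes at least half the population, while fewer than half can overturn any other contract in its favor.

With two pools, each pool's weight is the other pool's share, so the minority does better. With three pools the weights are $1-2\nu_i$. For example, pools in the proportions $2:3:4$ have bargaining weights $5/9$, $3/9$, and $1/9$.

## 6. MANY PARTIES

If two whole pools are replaced by $k$-newborns, nobody can observe agreement on any other contract, however attractive it may be. Thus

$$r(j,k)\le\beta N\qquad\text{for all } j\ne k. \tag{4}$$

This route takes no account of payoffs. When it requires less than half the population, it destroys exact selection.

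**THEOREM 7.** *Suppose $\beta<1/2$, as is always the case when $n\ge5$. Every contract $j$ such that $a_i(j)\ge2\beta\,a_i(k)$ for all $i$ and $k$ survives, whatever the population size.*

*Proof.* A group containing two whole pools has at least $\beta N$ members. By (3) and Lemma 5(c), so does any other group sustaining a contract against $j$. Hence $R(j)\ge\beta N$, and the result follows from (4) and Theorem 3. ∎

Such a contract may be strictly worse for everyone than another on the menu. So for these shares there is no analogue of Theorem 6 with any efficient bargaining solution.

For equal pools we can find the exact threshold. Put $L_n=(n/2-1)^{n-1}$.

**THEOREM 8.** *Suppose there are $n\ge4$ equal pools, and that contract $k$ satisfies*

$$\frac1n\sum_i\frac{a_i(l)}{a_i(k)}\le L_n\qquad\text{for every } l\in K. \tag{5}$$

*Then $k$ survives, whatever the population size. If $a_i(k)>L_n\,a_i(j)$ for every $i$, then $j$ vanishes for all sufficiently large $N$.*

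*Proof.* Here $\beta=2/n$. By (3) and Lemma 5(b), $R(k)\ge2N/n$, so $k$ survives by (4) and Theorem 3.

For the second claim choose $t>n/2-1$ with $t^{n-1}\le a_i(k)/a_i(j)$ for every $i$. The group $m_h=\lceil N_h/(1+t)\rceil$ sustains $k$ against $j$. Its size is less than $N/(1+t)+n$, which is less than $2N/n$ for large $N$. Theorem 3 applies again. ∎

Suppose the menu lies in a convex set whose symmetric Nash solution is $a^*$. The first order condition gives $\frac1n\sum_ia_i(l)/a_i^*\le1$ for every $l$. Hence every contract giving each party at least $1/L_n$ of its Nash payoff survives. If $a^*$ is on the menu, every contract giving all parties less than this fraction vanishes in large populations. We have $L_4=1$, $L_5=81/16$, and $L_6=32$.

To illustrate, take large equal pools and two contracts, one paying everyone $1$ and the other paying everyone an irrational $x>1$. With two, three, or four parties the inferior contract vanishes, however close $x$ is to one. With five parties it survives if and only if $x<81/16$.

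## 7. CONCLUSION

Death and mistakes both make average behavior independent of initial conditions, but they need not select the same behavior. A newcomer who learns can overturn a convention only as part of a group whose experience confirms its own choices. In contract games with balanced pools, counting the members of such groups yields a weighted Nash solution. When two pools hold less than half the population, inefficient contracts can persist. In that case we have not determined the whole set of surviving contracts, or their limiting frequencies. We also leave open games in which disagreement payoffs depend on the proposals made.

## APPENDIX

We use Hoeffding's inequality [8]: a sum of $d$ independent variables with values in $[-1,1]$ falls below its mean by $x$ or more with probability at most $e^{-x^2/(2d)}$. A *birth at date $t$* means that a position is occupied by a newborn at $t$.

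### Proof of Lemma 1

Let $F$ be the following event. There is no birth in $G$ during $(t,t+2\tau]$. Each other position has exactly one birth in that interval, which occurs by date $t+\tau$ and is of a $k$-newborn. Since $1\le p\tau\le2$, Assumption 1 gives $P(F)\ge c$. Condition on $F$ and on the birth dates, and call these new agents and the members of $G$ *entrants*.

Let $S(l)$ be the set of positions proposing $l$ at date $t$. Let $q_i(l)$ be the probability that all the draws of an agent in pool $i$ fall in $S(l)$. For every $i$ and $l\ne k$,

$$\text{either}\quad q_i(l)=0\qquad\text{or}\qquad a_i(k)q_i(k)>a_i(l)q_i(l). \tag{6}$$

In case (a) this follows from (1) and Assumption 2. In case (b) it holds for the pool $G$ by the choice of $k$ and Assumption 2, and $q_i(l)=0$ for every other pool.

To each entrant in pool $i$ and each $l\ne k$ attach a random walk, starting from zero at her birth, with increments

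$$a_i(k)\,1\{\text{all draws in }S(k)\}-a_i(l)\,1\{\text{all draws in }S(l)\}.$$

If all the $q_i(l)$ with $l\ne k$ are zero, her walks never decrease. Otherwise $q_i(k)>0$, and by (6) all her walks have positive drift. By the strong law there is then a number $b$ such that, with probability at least $1/2$, none of her walks ever falls below $-b$. An initial run of $\lceil b/a_i(k)\rceil$ periods with all draws in $S(k)$ has positive probability. So with positive probability none of her walks is ever negative.

Different entrants have independent draws, and there are finitely many possible configurations of the sets $S(l)$. Thus, with probability at least $c$, no entrant's walk is ever negative.

On this event we show by induction that, up to date $t+2\tau$, each entrant has a positive lead for $k$, and each other agent proposes either $k$ or her date $t$ contract. Suppose this has been true so far. Then every position in $S(k)$ has proposed $k$, and only positions in $S(l)$ have proposed $l\ne k$. An entrant's score for $k$ minus her score for $l$ is therefore at least its positive initial value plus her walk. Any other agent has observed no contract other than $j$ or $k$ in case (a), and none other than $k$ in case (b). Her other scores are unchanged, so she proposes $k$ or her date $t$ contract. This completes the induction.

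From $t+\tau$ onward everyone is an entrant, so every lead rises by at least $2\gamma$ per period. At $t+2\tau$ all leads exceed $2\gamma\tau$, and all ages lie in $[\tau,2\tau]$. Hence $k$ is established. ∎

### Proof of Lemma 2

The proof has three parts. In (i) we show that a small group of young agents conforms; this is a quantitative case of the principle that adaptive learning eliminates iteratively dominated strategies (Milgrom and Roberts [12]). In (ii) we bound the length of a disturbance, given the birth dates. In (iii) we average over the birth dates.

Write $R=R(j)$. All leads are leads for $j$, and "settled" means $j$-settled. Let $B$ bound the scores of newborns. A lead changes by at most one per period, and rises by at least $2\gamma$ when everyone proposes $j$. In particular, a settled state remains settled until a birth occurs.

**(i)** There is an integer $\Lambda_0$ with the following property. Let $u\ge1$ be an integer. Suppose that at date $t$ the members of a set $G$ of fewer than $R$ positions have ages at most $u$, and all other agents have leads above $\Lambda_0u$. Suppose there are no births in $(t,t+\Lambda_0u]$. Then, except with probability $Ce^{-cu}$, all leads are positive at $t+\Lambda_0u$.

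To prove this, note that agents outside $G$ have positive leads throughout. For each $k\ne j$, condition (1) for $G$ fails at some pool $i=i(k)$. For a member of $G$ in that pool, the score for $j$ minus the score for $k$ starts at no less than $-(B+1)u$. In each period it changes by at least

$$a_i(j)\,1\{\text{all draws outside }G\}-a_i(k)\,1\{\text{all draws in }G\}.$$

These variables are independent and identically distributed. Their mean is at least some $\kappa>0$, which can be chosen uniformly over the finitely many $G$ and $k$.

Fix an integer $\Lambda_1>2(B+1)/\kappa$. Summing Hoeffding's bound over $d\ge\Lambda_1u$ shows that, except with probability $Ce^{-cu}$, the sum of the first $d$ variables exceeds $\kappa d/2>(B+1)u$ for all such $d$. We may require this for all the relevant agents and contracts at once. Then, during $I=[t+\Lambda_1u,\,t+\Lambda_0u]$, the members of $G$ in pool $i(k)$ score $j$ strictly above $k$, and nobody in that pool proposes $k$.

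Every pool now has a position proposing $j$ throughout $I$. This is clear for a pool not contained in $G$. If pool $g$ is contained in $G$, the right side of (1) is zero for $i\ne g$. So $i(k)=g$ for every $k$, and everyone in pool $g$ proposes $j$ during $I$.

A member of $G$ outside pool $i(k)$ never observes $k$ during $I$, so her score for $k$ stays at most $(B+1+\Lambda_1)u$. She observes $j$ whenever she draws the positions just identified, which has probability at least $N^{-n}$ in each period. Choose $\Lambda_0$ so that

$$\gamma N^{-n}(\Lambda_0-\Lambda_1)>B+1+\Lambda_1 .$$

Hoeffding's inequality shows that, except with probability $Ce^{-cu}$, she too scores $j$ strictly above $k$ at the end of $I$. This proves (i).

**(ii)** Condition on the dates of all births in all positions, past and future. We include the births of the $N$ agents alive at date $0$, which occurred at or before $-\tau$. For $s\ge1$, let $H(s)$ be the largest integer $H\ge0$ such that fewer than $R$ births lie at distance less than $H$ from $s$. It is finite because $R\le N$. Let $D(s)$ be the least $d\ge0$ such that the state at $s+d$ is settled.

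We claim that, given also any history up to $s-1$ which ends in a settled state,

$$P(D(s)>d)\le Ce^{-cd}\qquad\text{for }0\le d\le H(s). \tag{7}$$

Let $\Lambda$ be a large integer constant, and put $u_0=\lfloor d/\Lambda^R\rfloor$. By increasing $C$ we may assume $u_0\ge1$. The $R$ disjoint sets of dates

$$\{t:\ \Lambda^eu_0\le|t-s|<\Lambda^{e+1}u_0\},\qquad e=0,\dots,R-1,$$

contain fewer than $R$ births in total, so one of them contains none. Let $u=\Lambda^eu_0$ for that set. Let $G$ consist of the positions with a birth at distance less than $u$ from $s$. Then $|G|<R$, and there are no births in $[s+u,\,s+\Lambda u)$.

At date $s+u$ the members of $G$ have ages below $2u$. Every other agent was born by $s-\Lambda u$, and the state was settled at $s-1$. Her lead at $s+u$ therefore exceeds

$$\gamma(\Lambda u-1)-(u+1),$$

which is at least $2\Lambda_0u$ if $\Lambda$ is large. Apply (i) with $2u$ in place of $u$. Except with probability $Ce^{-cu}$, all leads are positive at $s'=s+(1+2\Lambda_0)u$.

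Call $\gamma$ times an agent's age, minus her lead, her *deficit*. At $s'$ every deficit is below $(4+4\Lambda_0)u$. For members of $G$ this follows from their ages and positive leads. For the others, the deficit was negative at $s-1$ and has risen by at most two per period.

From $s'$ until the next birth everyone proposes $j$, and every deficit falls by at least $\gamma$ per period. If

$$\Lambda>1+2\Lambda_0+\lceil(4+4\Lambda_0)/\gamma\rceil,$$

the state is settled before $s+\Lambda u\le s+d$. Since $u\ge u_0$, this proves (7).

**(iii)** Call $s$ an *onset* if the state is settled at $s-1$ but not at $s$. This requires a birth at $s$. Call the onset *good* if $D(s)\le\gamma(H(s)-1)$, and *bad* otherwise.

After a good onset, somebody proposes $j$ until the state is settled again. Indeed, since $R\le N$, some position has no birth at distance less than $H(s)$ from $s$. Its occupant has a lead above $\gamma(H(s)-1)$ at $s-1$, and this remains positive through $s+D(s)-1$.

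If there is a birth at $s$ and $H(s)=H$, then at least $R-1$ other births lie within distance $H$ of $s$. For $H<\tau$ these all occur after date $0$, so the probability is at most

$$Np\,\big(N(2H+1)p\big)^{R-1}.$$

For $H\ge\tau$ this bound also holds, since the bracket exceeds one. Together with (7), it gives

$$P(s\text{ is a bad onset})\le\sum_{H\ge0}C(H+1)^{R-1}p^Re^{-cH}\le Cp^R .$$

Also by (7),

$$E\big(D(s)\,1\{s\text{ is a good onset}\}\big)\le Np\sum_{d\ge0}Ce^{-cd}\le Cp .$$

Let $A$ be the event that there is no bad onset in $[1,T]$. Every unsettled date in $[0,T]$ lies in $[s,s+D(s)-1]$ for some onset $s\le T$. Summing the last two bounds over $s$ proves the lemma. ∎

### Proof of Theorem 3

We begin with three facts.

First, let $T_k=\lceil c_0p^{-R(k)}\rceil$, where $c_0$ is a small constant. Suppose $k$ is established at date $0$. By Lemma 2 and Markov's inequality, with probability at least $1/2$,

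(∗) somebody proposes $k$ at every date in $[0,T_k]$, and everyone does so on at least $T_k/2$ of the dates in $[0,T_k)$.

Second, if everyone proposes $j$ at one date, all survivors propose $j$ at the next. So there is a $k$-seed at the next date with conditional probability at least $cp^{r(j,k)}$.

Third, let $N_*$ be the size of a smallest pool. From any state there is a seed at the next date with probability at least $cp^{N_*}$. It suffices that exactly that pool dies and is replaced by $k$-newborns, where $k$ is a best reply to the survivors' new proposals.

**(i) The comparison of $j$ and $k$.** Consider the stationary process. Let $E_s$ be the event that everyone proposes $j$ at $s-1$, that somebody proposes $k$ at every date of

$$I_s=[s,\ s+2\tau+T_k],$$

and that everyone proposes $k$ on at least $T_k/2$ dates of $I_s$. The second fact, Lemma 1, and (∗) give

$$P(E_s)\ge c\,\pi_p(j)\,p^{r(j,k)} .$$

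If $E_s$ and $E_{s'}$ both occur and $s<s'$, then $s'-1\notin I_s$. So $I_s$ and $I_{s'}$ are disjoint. Counting the dates at which everyone proposes $k$ over a long interval, and taking expectations, gives

$$\pi_p(k)\ge\tfrac12T_k\,P(E_s)\ge c\,p^{\,r(j,k)-R(k)}\,\pi_p(j).$$

**(ii) Cheap transitions raise the product of payoffs.** Suppose $r(j,k)\le N_*$, and take a smallest group sustaining $k$ against $j$. It cannot contain two whole pools. It therefore meets every pool, and (1) is strict.

Put $\varepsilon_h=m_h/N_h$ and $y_h=(1-\varepsilon_h)/\varepsilon_h$. Since $\sum_h\varepsilon_h\le1$, we have $y_h\ge\varepsilon_{h+1}/\varepsilon_h$, with indices taken cyclically. Hence $\prod_hy_h\ge1$. Multiplying the inequalities in (1) gives

$$\prod_i\frac{a_i(k)}{a_i(j)}>\Big(\prod_hy_h\Big)^{n-1}\ge1 .$$

Let $K^*=\{k:R(k)>N_*\}$. From any $j\notin K^*$, move to a contract $k$ with $r(j,k)=R(j)$, and repeat. The product of payoffs rises at each move, so we reach $K^*$ in fewer than $|K|$ moves.

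**(iii) The time needed to reach $K^*$.** Suppose $j\notin K^*$ is established at date $0$, and $r(j,k)=R(j)$. Let $\sigma$ be the first positive date with a $k$-seed. Let $V$ count the dates in $[0,\min(\sigma,T_j))$ at which everyone proposes $j$. By the second fact and (∗),

$$P(\sigma\le T_j)\ \ge\ cp^{R(j)}E(V)\ \ge\ cp^{R(j)}\,\frac{T_j}{2}\Big(\frac12-P(\sigma\le T_j)\Big).$$

Thus $P(\sigma\le T_j)$ is bounded away from zero. By Lemma 1, with probability at least $c$, contract $k$ is established within $T_j+2\tau\le Cp^{-N_*}$ periods.

From an arbitrary state, the third fact and Lemma 1 give probability at least $c$ of establishing some contract within $Cp^{-N_*}$ periods. Combine this with (ii) and the strong Markov property. From every state there is then probability at least $c$ of establishing a member of $K^*$ within $Cp^{-N_*}$ periods. The expected time until this happens is therefore at most $Cp^{-N_*}$.

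**(iv) Unanimity.** Put $T=\lceil p^{-N_*-1/2}\rceil$. Apply Lemma 2 from the first date at which a member of $K^*$ is established. From any initial state, the expected number of dates in $[1,T]$ without a unanimous proposal is at most

$$Cp^{-N_*}+T\cdot CTp^{N_*+1}+CTp\ \le\ CT\sqrt p .$$

Starting from the invariant distribution gives $1-\sum_k\pi_p(k)\le C\sqrt p$.

The statements about vanishing and survival follow at once from the two inequalities. ∎

### Proof of Lemma 5

We begin with (b). Let $E_s$ be the average of the products of $s$ distinct coordinates of $y$, with $E_0=1$. Put $t=E_{n-1}^{1/(n-1)}$, and note that $E_{n-1}=\frac1n\sum_iY_i$.

Maclaurin's inequality [7] states that $E_s^{1/s}$ is nonincreasing in $s$, and that equality at a positive value forces all coordinates to be equal. Thus $E_s\ge t^s$ for $s\le n-2$, and $E_n\le t^n$. Therefore

$$
\begin{aligned}
\prod_h(1+y_h)\Big(\sum_h\frac1{1+y_h}-2\Big)
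&=\sum_{s=0}^n(n-2-s)\binom ns E_s\\
&\ge\sum_{s=0}^n(n-2-s)\binom ns t^s\\
&=(1+t)^{n-1}(n-2-2t).
\end{aligned}
$$

This is nonnegative when $t\le n/2-1$, proving (b).

**(a)** For $n=4$ the inequality is (b). Equality requires $t=1$ and $E_1=t$, and hence $y=(1,1,1,1)$.

For $n=2$ the hypothesis reads $\nu_1y_1+\nu_2y_2\le1$. The result follows because $1/(1+y)$ is decreasing and strictly convex.

For $n=3$ put $Q=\sum_i\theta_iY_i\le1$, $W=\sum_i\theta_iy_i$, and $P=y_1y_2y_3$. We use $2\nu_h=\sum_{i\ne h}\theta_i$ and the identity

$$\frac1{1+y}+\frac1{1+y'}-1=\frac{1-yy'}{(1+y)(1+y')} .$$

These give

$$\prod_h(1+y_h)\Big(2\sum_h\frac{\nu_h}{1+y_h}-1\Big)=\sum_i\theta_i(1-Y_i)(1+y_i)=(1-Q)+(W-P).$$

By the Cauchy–Schwarz inequality, $W\ge QW\ge P$, so the expression is nonnegative. If it is zero, then $Q=1$ and $P=W>0$. Equality in the Cauchy–Schwarz inequality then forces all coordinates to be equal, and so equal to one.

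**(c)** Here $n\ge3$. Put $\lambda_h=-\log y_h$ and $f(\lambda)=1/(1+e^{-\lambda})$, so that $1/(1+y_h)=f(\lambda_h)$. Label the pools so that $\lambda_1\ge\dots\ge\lambda_n$. Only $\lambda_1$ can be infinite.

Let $d=-\log(2\beta)>0$ and $t=-\lambda_n-d$. If $t\le0$, then every $f(\lambda_h)\ge f(-d)\ge\beta$, and we are done.

Suppose $t>0$. The hypothesis $Y_1\le e^d$ gives

$$\lambda_2+\dots+\lambda_{n-1}\ge t. \tag{8}$$

Let $b=f(-t)<1/2$. Every $f(\lambda_h)$ is at least $f(-t-d)\ge2\beta b$. Define

$$\phi_h=\begin{cases}\min\{1,\ (1+\lambda_h/t)/2\}&\text{if }\lambda_h>0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

The function $f$ is increasing and concave on $[0,\infty)$, with $f(0)=1/2$ and $f(t)=1-b$. So $f(\lambda_h)\ge b+(1-2b)\phi_h$ when $\lambda_h>0$. It follows that for every $h$,

$$f(\lambda_h)\ge2\beta b+(1-2b)\phi_h .$$

We claim that $\sum_h\phi_h\ge2$. If $\lambda_2\ge t$, then $\phi_1=\phi_2=1$. Otherwise, by (8), at least two of $\lambda_2,\dots,\lambda_{n-1}$ are positive, and the positive ones sum to at least $t$. They contribute at least $3/2$ to the sum, and $\phi_1\ge1/2$.

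Since each $\phi_h$ lies in $[0,1]$, it follows that $\sum_h\nu_h\phi_h\ge\beta$. Hence

$$\sum_h\nu_hf(\lambda_h)\ge2\beta b+(1-2b)\beta=\beta .\qquad ∎$$

### Proof of Theorem 6

Rescale payoffs so that $a^*=\mathbf 1=(1,\dots,1)$. This changes distances only by bounded factors, so it is enough to prove the theorem in the new units. The first order condition for $a^*$ gives

$$X\subset\Delta=\Big\{x\ge0:\ \sum_i\theta_ix_i\le1\Big\}.$$

We may suppose that the menu contains a contract $k$ with $(1+\delta)^{-1}\le a_i(k)\le1+\delta$ for every $i$, where $\delta$ is small enough that $|a(k)-\mathbf 1|<\eta$.

**(i) Leaving $k$.** We show that

$$R(k)\ge\frac{N}{2(1+\delta)} . \tag{9}$$

Consider a group sustaining $l$ against $k$. If it contains two whole pools, its size is at least $\beta N\ge N/2$. Otherwise (3) applies, and gives $Y_i\le(1+\delta)a_i(l)$. Since $a(l)\in\Delta$, the vector $y/(1+\delta)$ satisfies the hypothesis of Lemma 5(a). Thus

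$$\frac12\le\sum_h\frac{\nu_h}{1+y_h/(1+\delta)}\le(1+\delta)\sum_h\frac{\nu_h}{1+y_h},$$

and (9) follows from (3).

**(ii) An auxiliary vector.** For each $x\in\Delta$ other than $\mathbf 1$, there is a strictly positive $y$ such that

$$Y_i>x_i\quad\text{for every }i,\qquad\qquad\sum_h\frac{\nu_hy_h}{1+y_h}<\frac12. \tag{10}$$

If $n=2$, start from $y=(x_2,x_1)$. If $n\ge3$ and $x$ is strictly positive, start from $y_h=(\prod_ix_i)^{1/(n-1)}/x_h$. In either case $Y_i=x_i$ and $y\ne\mathbf 1$, so Lemma 5(a) gives the second inequality in (10). Increasing every coordinate of $y$ slightly gives both.

If $n\ge3$ and $x_g=0$, put $y_g=t^{-n}$ and $y_h=t$ for $h\ne g$. Then $Y_g>0$, and $Y_i=t^{-2}$ for $i\ne g$. As $t\to0$ the sum in (10) tends to $\nu_g<1/2$. So (10) holds for small $t$.

**(iii) Entering $k$.** The inequalities in (10) are strict, and the set $\{x\in\Delta:|x-\mathbf 1|\ge\eta\}$ is compact. Hence there is a single $\zeta>0$ such that each $x$ in this set has a strictly positive $y$ with

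$$Y_i>(1+\zeta)x_i\quad\text{for every }i,\qquad\qquad\sum_h\frac{\nu_hy_h}{1+y_h}<\frac12-\zeta .$$

Take $\delta\le\zeta$ and $\bar N>2n/\zeta$. Let $j$ be any contract with $|a(j)-\mathbf 1|\ge\eta$, and choose $y$ for $x=a(j)$. Put

$$m_h=\left\lceil \frac{N_hy_h}{1+y_h}\right\rceil\le N_h .$$

Then $m_h\ge y_h(N_h-m_h)$, and $a_i(k)Y_i\ge a_i(j)$ for every $i$. So this group sustains $k$ against $j$. For $N\ge\bar N$, it follows from (9) that

$$r(j,k)<N\Big(\frac12-\zeta\Big)+n<\frac{N(1-\zeta)}{2}\le R(k).$$

By Theorem 3 every such $j$ vanishes, while $\sum_{l\in K}\pi_p(l)\to1$. ∎
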